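\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\sft}{\mathrm{SFT}}
\newcommand{\icl}{\mathrm{ICL}}
\newcounter{finding}
\newcommand{\finding}[1]{\par\medskip\noindent\stepcounter{finding}%
\fbox{\parbox{0.97\textwidth}{\textbf{Finding \thefinding:} #1}}\par\medskip}

\title{How Irreducible Is the Error of In-Context Learning?\\
Sharp Limits of Retrieval beyond the Pretrained Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

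\begin{document}
\maketitle

\begin{abstract}
In the linear model of language-model personalization of Zhang, Yang and Bergemann, pretraining covers $r$ of $d$ task directions. In-Context Learning (ICL) then has an error floor proportional to $d-r$, which Supervised Fine-Tuning (SFT) removes. Their prompt is the same for every query. How much of the floor is left if demonstrations are retrieved for each query, without looking at labels, from a pool of $n$ Gaussian examples?

We give matching lower bounds and constructions. First, for $1\ll r\ll d$ and comparable scales of prior, signal and noise, the best retriever leaves a fraction $(1-(n/n_c)^{1/3})_+^2+o(1)$ of the floor. Here $n_c=3\pi\nu(d/r)^{3/2}$, and $\nu$ is the strength of the prior measured in samples. Second, for larger pools, optimally retrieved ICL has the error of SFT on $n/\Gamma$ samples. The factor $\Gamma$ is explicit: it is about $1.8$ at half coverage and asymptotic to $\frac{4\pi}{9}\sqrt{d/r}$ at low coverage. Third, every retriever that does not know the pretrained subspace needs $\exp(\Omega(d/r))$ examples to remove a constant fraction of the floor.

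In the associated congestion game with cheap compute, all users fine-tune if prompts are fixed. With retrieval, none do once the per-sample cost ratio of SFT to ICL exceeds $\Gamma$.
\end{abstract}

\section{Introduction}
A user who wants to specialize a Large Language Model (LLM) can train it on her examples or place them in the prompt. Zhang, Yang and Bergemann \cite{ZYB} study this choice in a linear model where pretraining produces a prior on an $r$-dimensional subspace of $\R^d$. ICL conditions this prior on the prompt, so its estimate stays in the subspace. If the task has variance $\tau$ per direction, the error of ICL is at least $(d-r)\tau$ for every prompt length. This \emph{floor} drives their economic analysis. It is the reason that all users turn to SFT when compute is cheap, however large its cost per sample.

The floor is proved for a prompt that does not depend on the query. Deployed systems often retrieve new demonstrations for each query \cite{Liu,Rubin}. The estimate still lies in the pretrained subspace, but it now has to be right at only one point. This raises three questions.
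\begin{itemize}
\item[Q1.] Can retrieval remove the floor, and from how large a pool?
\item[Q2.] How close can the best retriever come to SFT, and what must it know?
\item[Q3.] Who still fine-tunes in equilibrium?
\end{itemize}
There are two difficulties. A lower bound must cover all $2^n$ prompts, and each prompt determines its own regression weights. A construction must make a misspecified regression cancel its bias in all $d-r$ missing directions, using only the freedom to leave examples out.

\medskip\noindent\textbf{Main Results.}
First, we find the optimal learning curve at low coverage (Theorem~\ref{thm:curve}). It reaches zero, on the scale of the floor, at a pool size $n_c$ of order $d(d/r)^{3/2}$. The optimal rule computes two inner products per example and keeps those that fall in a thin double wedge. This settles Q1.

Second, we determine the optimal error for larger pools, including its constant, at every coverage level with $r\ge4$ (Theorem~\ref{thm:eff}). Missing coverage multiplies the sample size by a factor $\Gamma$ of order $\sqrt{d/r}$. Repeating demonstrations cannot improve this order (Proposition~\ref{prop:repeat}). These gains require knowledge of the pretrained subspace: without it, retrieval raises the effective coverage from $r$ to at most $O(r\log n)$ (Theorem~\ref{thm:blind}). This settles Q2.

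Third, we show that $\Gamma$ is the exact cost ratio at which SFT disappears from the equilibrium when compute is cheap (Corollary~\ref{cor:game}). This settles Q3 in that regime.

\medskip\noindent\textbf{Related Literature.}
The model, the floor and the game are from \cite{ZYB}. Kwon et al.\ \cite{Kwon} prove a related failure of linear attention outside its training subspaces. Both results concern query-independent prompts, and we contradict neither. Retrieval for ICL has been analyzed with demonstrations modeled as noisy copies of the query \cite{Guo}, as domain adaptation \cite{Zhu}, and in Bayesian linear regression, where examples aligned with the query reduce posterior variance \cite{LiLong}. Our obstacle is bias from a prior that excludes the true task, and the best examples turn out to be quite different.

That a small model can overcome its limited capacity by being refitted for each query is the idea of local learning \cite{BV}. H\"ubotter et al.\ \cite{Hub} establish such a gain for test-time training on nearest neighbors, assuming sparse latent concepts. This is the closest earlier result that we know. We assume no sparsity and optimize over all selection rules.

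Our tools have several sources. Choosing a design to control omitted-variable bias goes back to Box and Draper \cite{BD}; see \cite{Kong} for recent subsample selection under misspecification, aimed at average prediction loss. Threshold rules are characteristic of optimal bounded designs \cite{Pronzato}. We view regression through its implied weights, as in \cite{CZ}. The balancing step is a vector version of Efron's biased coin \cite{Efron}, and Theorem~\ref{thm:blind} uses expected random projections of the kind studied in \cite{Der}.

\medskip\noindent\textbf{Roadmap.}
Section~\ref{sec:model} gives the model, Section~\ref{sec:stat} the statistical results, and Section~\ref{sec:game} the equilibrium result. All proofs are in the appendices.

\section{A Model of Personalization with Retrieval}\label{sec:model}
\subsection{Statistical Model}
We use the isotropic model of \cite{ZYB} with Gaussian covariates.

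\medskip\noindent\textbf{Pretraining.}
The covered subspace is $\V\subset\R^d$, with dimension $1\le r<d$ and orthogonal projection $P$. The pretrained prior is $\N(\theta_\pre,vP)$, where $v>0$. Its center $\theta_\pre\in\V$ is random, with covariance $vP$ and a mean $\mu$ satisfying $\|\mu\|^2=rm^2$. (Our $v$ and $\sigma^2$ are $\bar\sigma^2/\pi$ and $\tilde\sigma^2$ in \cite{ZYB}. Below, $\pi$ is always the circle constant.)

\medskip\noindent\textbf{Task and Data.}
The task is $\theta^*\sim\N(0,\tau I_d)$. The user has a pool of $n$ examples
\[
x_i\sim\N(0,I_d),\qquad y_i=\ip{x_i}{\theta^*}+\epsilon_i,\qquad \epsilon_i\sim\N(0,\sigma^2),
\]
and a query $x\sim\N(0,I_d)$. The covariates, noises, query, $\theta^*$ and $\theta_\pre$ are independent. Let $X$ have rows $x_i^\top$, and put
\[
u=Px,\qquad z=x-u,\qquad \cos\phi=\|u\|/\|x\|,\qquad \nu=\sigma^2/v,\qquad \zeta=\tau+2v+m^2.
\]
Thus $\phi\in(0,\pi/2)$ is the angle between the query and $\V$, and the prior is worth $\nu$ samples. For a nonzero vector we write $\hat x=x/\|x\|$.

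\medskip\noindent\textbf{Supervised Fine-Tuning.}
Our benchmark is the error of optimally regularized SFT on $n$ samples as used in \cite[Section 4.1]{ZYB}, with linear growth of information:
\begin{equation}\label{eq:sft}
E_\sft(n)=\frac{2r\sigma^2\zeta}{n\zeta+2\sigma^2}+\frac{2(d-r)\sigma^2}{n}\sim\frac{2\sigma^2d}{n}.
\end{equation}

\subsection{In-Context Learning with Retrieval}
\begin{definition}[Retriever]
A retriever is a possibly randomized rule that maps $(x,x_1,\dots,x_n)$ to a prompt $S\subseteq\{1,\dots,n\}$. It may depend on $\V$ and on the scalar parameters. It is \emph{model-blind} if it does not depend on $\V$.
\end{definition}
A retriever never sees labels, so it cannot solve the task itself. As in \cite{ZYB}, the LLM draws $\theta_S$ from its posterior given $(x_i,y_i)_{i\in S}$ and answers $\ip{x}{\theta_S}$. The error of the retriever is $\E\ip{x}{\theta_S-\theta^*}^2$, and $E^*(n)$ is the infimum of this error over all retrievers. Clearly $E^*$ is nonincreasing.

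If $S$ does not depend on $x$, the error equals $\E\|\theta_S-\theta^*\|^2$, the criterion of \cite{ZYB}. It is then at least $(d-r)\tau$, because $\theta_S\in\V$. In general it has the following form.

\begin{lemma}[Error of a Prompt]\label{lem:loss}
Let $G=\sum_{i\in S}Px_ix_i^\top P$, $a=(G+\nu I)^{-1}u\in\V$, and $w_i=\one\{i\in S\}\ip{a}{x_i}$. Then
\begin{equation}\label{eq:normal}
PX^\top w=u-\nu a,\qquad \ip ax=\|w\|^2+\nu\|a\|^2 .
\end{equation}
Conditionally on $x$, $X$ and $S$, the error is
\begin{equation}\label{eq:loss}
L=\tau\|x-X^\top w\|^2+2\sigma^2\ip ax+\nu^2\ip\mu a^2 .
\end{equation}
\end{lemma}
The LLM puts weight $w_i$ on label $y_i$, and it chooses these weights to reproduce the covered part of the query. The retriever must arrange that the same weights reproduce the uncovered part.

\section{Statistical Analysis of Retrieval}\label{sec:stat}
Some results use the following normalization. Every fixed instance satisfies it for some $K$; its purpose is to make bounds uniform in $d$ and $r$.
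\begin{assumption}[Comparable Scales]\label{ass}
The ratios $v/\tau$ and $d\tau/\sigma^2$ lie in $[1/K,K]$, and $m^2\le K\tau$.
\end{assumption}
Under this assumption $\nu$ is of order $d$, and SFT needs order $d$ samples to halve the error $d\tau$.

\subsection{The Pool Size at Which the Floor Vanishes}
Give each example a covered score $t_i=\ip{x_i}{\hat u}$ and an uncovered score $g_i=\ip{x_i}{\hat z}$. In the pool these are independent. If the prompt makes them correlated, the LLM credits the effect of $g$ on the label to $t$. When the regression slope of $g$ on $t$ is $\|z\|/\|u\|=\tan\phi$, this omitted-variable bias supplies exactly the missing term $\ip z{\theta^*}$.

We create the correlation by keeping the examples in a double wedge,
\[
W_\omega=\{(t,g):\ t(g-t\cot\omega)>0\},\qquad 0<\omega<\pi .
\]
For independent standard normals $t$ and $g$, it has probability $\omega/\pi$, and
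\begin{equation}\label{eq:AB}
A(\omega)=\E[t^2\one_{W_\omega}]=\frac{\omega-\sin\omega\cos\omega}{\pi},\qquad
B(\omega)=\E[tg\one_{W_\omega}]=\frac{\sin^2\omega}{\pi}.
\end{equation}
After shrinkage by the prior, the slope is about $nB/(nA+\nu)$. For $n\gg\nu$, its maximum over $\omega$ is about $(n/(3\pi\nu))^{1/3}$. This reaches the required value $\sqrt{d/r}$ at
\[
n_c=3\pi\nu\,(d/r)^{3/2}.
\]
Our first theorem confirms this calculation and shows that no other rule does better.

\begin{theorem}[Optimal Learning Curve]\label{thm:curve}
Let Assumption~\ref{ass} hold with $K$ fixed. If $r\to\infty$, $r/d\to0$ and $n/n_c\to\lambda\in(0,\infty)$, then
\[
\frac{E^*(n)}{(d-r)\tau}\longrightarrow\big(1-\lambda^{1/3}\big)_+^2 .
\]
\end{theorem}
The optimal wedge has angle of order $\sqrt{r/d}$. It therefore consists of examples whose covered part is almost \emph{orthogonal} to that of the query. The LLM has to extrapolate a long way from such examples, which magnifies the uncovered signal in their labels.

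\finding{Retrieval removes the floor with a pool of polynomial size, without changing the LLM or reading a label. At low coverage, the useful demonstrations look irrelevant in the LLM's own features.}

\subsection{Comparison with Fine-Tuning}
For larger pools, shrinkage becomes negligible and the slope is $B/A$. Let $\omega(\phi)$ be the unique solution of $B(\omega)/A(\omega)=\tan\phi$, and define
\begin{equation}\label{eq:Gamma}
\gamma(\phi)=\frac{A(\omega(\phi))}{\cos^2\phi}\in(0,1),\qquad
\Gamma=\E\Big[\frac1{\gamma(\phi)}\Big],\qquad
\cos^2\phi\sim\mathrm{Beta}\Big(\frac r2,\frac{d-r}2\Big).
\end{equation}
The number $\Gamma$ depends only on $d$ and $r$.

\begin{theorem}[Exact Efficiency Relative to SFT]\label{thm:eff}
Let $\varepsilon\in(0,1)$.
\begin{itemize}
\item[1.] There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for all parameters and all $n$,
\[
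E^*(n)\ge\E\bigg[\frac{2\sigma^2d}{(1+\varepsilon)\,n\gamma(\phi)+C_\varepsilon(\sqrt{nr}+\sigma^2/\tau)}\bigg].
\]
\item[2.] There is a constant $C_*=C_*(\varepsilon,K)$ such that, under Assumption~\ref{ass}, if $r\ge4$ and $n\ge C_*n_c(d/r)^{3/(r-3)}$, then
\[
(1-\varepsilon)\,\Gamma\,\frac{2\sigma^2d}{n}\le E^*(n)\le(1+\varepsilon)\,\Gamma\,\frac{2\sigma^2d}{n}.
\]
\end{itemize}
\end{theorem}
By \eqref{eq:sft}, ICL with the best retriever is as accurate as SFT on $n/\Gamma$ samples. For $r\ge\log d$, the factor $(d/r)^{3/(r-3)}$ is bounded by an absolute constant, so this holds from a constant multiple of $n_c$ onward. The construction keeps the wedge $W_{\omega(\phi)}$ and then discards a small fraction of it to balance the remaining directions. Without balancing, the uncovered signal in those directions would act as extra label noise.

If $r/d$ converges to a limit in $(0,1)$ as $d\to\infty$, then $\Gamma$ tends to $1/\gamma(\phi)$ with $\cos^2\phi$ equal to that limit; see Table~\ref{tab}. If $r\to\infty$ and $r/d\to0$, then
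\begin{equation}\label{eq:sqrt}
\Gamma\sim\frac{4\pi}{9}\sqrt{\frac dr}.
\end{equation}

\begin{table}[ht]\centering
\begin{tabular}{lccccc}\toprule
Coverage $r/d$ & $0.9$ & $1/2$ & $1/3$ & $0.1$ & $0.01$\\\midrule
Sample multiplier $\Gamma$ & $1.17$ & $1.80$ & $2.28$ & $4.35$ & $13.9$\\
Fraction $\omega/\pi$ of the pool in the wedge & $0.64$ & $0.38$ & $0.30$ & $0.15$ & $0.05$\\\bottomrule
\end{tabular}
\caption{High-dimensional limits, evaluated numerically from \eqref{eq:AB} and \eqref{eq:Gamma}.}\label{tab}
\end{table}

So far each example appears at most once in the prompt. Repetition would let the retriever reweight examples and overwhelm the prior, so Theorems~\ref{thm:curve} and~\ref{thm:eff} do not cover it. The square-root loss persists nonetheless.

\begin{proposition}[Repeated Demonstrations]\label{prop:repeat}
Suppose that the retriever may include each example any number of times, and that the LLM treats copies as separate observations. For an absolute constant $c>0$ and all parameters, the error is at least
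\[
\frac{c\,\sigma^2d}{n\sqrt{r/d}+\sqrt{nr}+\sigma^2/\tau}.
\]
\end{proposition}

\subsection{Retrievers That Do Not Know the Pretrained Model}
Nearest neighbors, diversity rules and all other rules based on inner products of the full covariates are model-blind. To bound this class, we draw $\V$ uniformly at random. The resulting bound then holds for some fixed $\V$, and the proof gives it for every $\V$ when the rule is rotation invariant.

\begin{theorem}[Model-Blind Retrieval]\label{thm:blind}\leavevmode
\begin{itemize}
\item[1.] There is an absolute constant $C$ such that, for all parameters, every model-blind retriever has error at least
\[
\tau\big(d-Cr\log(2n)\big)
\]
on average over $\V$.
\item[2.] Let Assumption~\ref{ass} hold, $r\ge4$ and $\varepsilon>0$. If $\log n\ge C(\varepsilon,K)\,(d/r+\log d)$, then some model-blind retriever has error at most $\varepsilon d\tau$ for every $\V$.
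\end{itemize}
\end{theorem}
The rule in part 2 is a threshold on similarity to the query. For $r=\sqrt d$, halving the floor takes $\Theta(d)$ examples with SFT, $\Theta(d^{7/4})$ with the wedge, and $\exp(\Theta(\sqrt d))$ with the best model-blind retriever. No query-independent prompt achieves it.

\finding{With a retriever adapted to the LLM and a large pool, missing coverage costs a factor of order $\sqrt{d/r}$ in data. With a generic retriever, the cost is exponential in $d/r$.}

\section{The Congestion Game with Retrieval}\label{sec:game}
We return to the game with identical users and quadratic congestion in \cite[Section 4.2]{ZYB}. Each of a unit mass of users chooses a method $j\in\{\icl,\sft\}$ and a sample size $n$. Her cost is $E_j(n)+R_jnH$, where $R_j>0$ is the resource use per sample. The unit cost is $H=\delta(p+R^2)$, where $p>0$, $R$ is the average resource use, and $\delta>0$ scales the cost of compute. In an equilibrium, users mix over optimal choices and these choices generate $R$.

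We take $E_\sft$ from \eqref{eq:sft} and $E_\icl=E^*$. Thus an ICL user is charged for her entire pool, although only part of it enters the prompt.

\begin{corollary}[Equilibrium under Cheap Compute]\label{cor:game}
Fix all parameters except $\delta$, with $r\ge4$. For all sufficiently small $\delta$, every equilibrium has the following form.
\begin{itemize}
\item[1.] If $R_\sft/R_\icl>\Gamma$, all users choose ICL.
\item[2.] If $R_\sft/R_\icl<\Gamma$, all users choose SFT.
\end{itemize}
As $\delta\to0$, the equilibrium congestion satisfies
\[
R^*\sim\big(2\sigma^2d\min\{R_\sft,\Gamma R_\icl\}/\delta\big)^{1/4}.
\]
If prompts cannot depend on the query, all users choose SFT for small $\delta$, whatever the cost ratio.
\end{corollary}
The simulations in \cite{ZYB} use $r/d=1/3$ and $R_\sft/R_\icl=6$. This ratio is well above the corresponding value $2.28$ in Table~\ref{tab}.

\finding{Without retrieval, falling compute costs move all demand to SFT. With retrieval, they do so only if SFT costs at most $\Gamma$ times as much per sample as ICL.}

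\section{Discussion and Conclusion}
The floor $(d-r)\tau$ limits the accuracy of one parameter vector used for all queries. Once the prompt can follow the query, the limits of ICL are given by the threshold $n_c$ and the multiplier $\Gamma$, and both are attained.

The results concern the linear model, and we have not tested the wedge rule on trained transformers. Three features of the model matter. The retriever sees the full covariates, as SFT does. Queries are Gaussian; a query orthogonal to $\V$ cannot be helped by any prompt. Finally, the game charges each user once, as in \cite{ZYB}. A user with many queries can spread the cost of SFT over them, whereas retrieval needs a new prompt each time.

\appendix
\section{Conventions and Quoted Results}
The positive constants $c,C$ may change from line to line. They are absolute, except that they may depend on $K$ where Assumption~\ref{ass} is used. A subscript $\varepsilon$ allows dependence on $\varepsilon$ as well, and $\asymp$ denotes equality up to factors $c,C$. Assumption~\ref{ass} gives $\nu\asymp d$ and $\zeta\asymp\tau\asymp\sigma^2/d$. We use the following known results.
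\begin{itemize}
\item[(F1)] If $\xi_i$ are i.i.d., $\mathcal C$ is a (suitably measurable) class of sets of VC dimension at most $V\ge1$, and $f\in L^2$, then
$\E\sup_{I\in\mathcal C}|\sum_{i\le n}((f\one_I)(\xi_i)-\E f\one_I)|\le C\sqrt{nV}\|f\|_{L^2}$ \cite[Theorems 2.6.7 and 2.14.1]{VW}.
\item[(F2)] Let $\xi_1,\dots,\xi_k\in\R^d$ be i.i.d.\ with sub-Gaussian norm at most an absolute constant. If $k\ge C_\varepsilon d$, then $\|k^{-1}\sum_j\xi_j\xi_j^\top-\E\xi_1\xi_1^\top\|\le\varepsilon$ with probability at least $1-2e^{-c_\varepsilon k}$ \cite[Theorem 5.39 and Remark 5.40]{Ver}.
\item[(F3)] Let $Y_0\le0$. Suppose that, given the past, $Y_{j+1}-Y_j$ has fourth moment at most $b$, and has mean at most $-b'<0$ whenever $Y_j>0$. Then $\sup_j\E(Y_j)_+^2$ is bounded by a function of $b$ and $b'$ \cite[Theorem 1]{PR}.
\item[(F4)] For $y>0$, $\Pr(\cos\phi\le y\sqrt{r/d})\le(\sqrt e\,y)^r$ \cite[Lemma 2.2]{DG}. Also $\E\cos^2\phi=r/d$, the variables $\phi$ and $\|x\|$ are independent, and $\E\cos^{-2}\phi=(d-2)/(r-2)\le2d/r$ for $r\ge4$.
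\item[(F5)] A $d\times\ell$ standard Gaussian matrix has least singular value below $\sqrt d-\sqrt\ell-y$ with probability at most $2e^{-y^2/2}$ \cite[Corollary 5.35]{Ver}. An $\ell\times r$ standard Gaussian matrix $U$ with $\ell>r+1$ satisfies $\E\operatorname{tr}(U^\top U)^{-1}=r/(\ell-r-1)$, the inverse Wishart mean.
\end{itemize}

\section{Supporting Lemmas}
\subsection{Proof of Lemma~\ref{lem:loss}}
The identities \eqref{eq:normal} follow from $PX^\top w=Ga$ and $(G+\nu I)a=u$. On $\V$, the posterior covariance is $\sigma^2(G+\nu I)^{-1}$. The answer therefore has posterior variance $\sigma^2\ip ax$ and posterior mean $\ip x{\theta_\pre}+\sum_iw_i(y_i-\ip{x_i}{\theta_\pre})$. By \eqref{eq:normal}, this mean minus $\ip x{\theta^*}$ equals
\[
\nu\ip a{\theta_\pre}-\ip{x-X^\top w}{\theta^*}+\sum_iw_i\epsilon_i .
\]
Given $(x,X,S)$, the three terms are independent and the last two are centered. The second moment of the sum is
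\[
\nu^2\ip\mu a^2+v\nu^2\|a\|^2+\tau\|x-X^\top w\|^2+\sigma^2\|w\|^2 .
\]
Since $v\nu=\sigma^2$, the second and fourth terms add up to $\sigma^2\ip ax$. Adding the posterior variance gives \eqref{eq:loss}. \qed

\medskip
Every retriever that we construct is unchanged when an orthogonal map preserving $\V$ is applied to all covariates and the query. For such a rule the law of $a$ is rotation invariant in $\V$, so $\E\ip\mu a^2=m^2\E\|a\|^2$. Its error is then $\E\bar L$, where
\begin{equation}\label{eq:Lbar}
\bar L=\tau\|z-(I-P)X^\top w\|^2+2\sigma^2\|w\|^2+\zeta\nu^2\|a\|^2 .
\end{equation}
The empty prompt has $\bar L\le\zeta\|x\|^2$.

\subsection{Geometry of the Wedge}
Write $(t,g)=\pm\rho(\sin\psi,\cos\psi)$, where the sign is uniform, $\psi$ is uniform on $(0,\pi)$, $\rho^2\sim\chi^2_2$, and the three are independent. Then $W_\omega=\{\psi<\omega\}$, and integration gives \eqref{eq:AB}.

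\begin{lemma}\label{lem:wedge}
The function $\omega(\phi)$ is well defined and continuous. The function $\gamma$ is strictly decreasing, with $\gamma(0+)=1$. As $\phi\to\pi/2$, we have $\omega(\phi)\sim\frac32\cos\phi$ and $\gamma(\phi)\sim\frac9{4\pi}\cos\phi$. On their whole domains, $A(\omega)\asymp\omega^3$ and $\omega(\phi)\asymp\gamma(\phi)\asymp\cos\phi$.
\end{lemma}
\begin{proof}
The ratio $s=B/A$ is the average of $\cot\psi$ over $(0,\omega)$ with weight $\sin^2\psi$. It thus decreases strictly, from $\infty$ to $0$. In terms of $\omega$ we have $\gamma=A+B^2/A$, which equals $1$ at $\omega=\pi$. Since $B'=A'\cot\omega$,
\[
d\gamma/d\omega=A'\,(1+2s\cot\omega-s^2).
\]
This is positive when $0<s<\cot(\omega/2)$. The last inequality reads $\sin\omega(1-\cos\omega)<\omega-\sin\omega\cos\omega$, which is true. As $\omega\to0$, we have $A\sim2\omega^3/(3\pi)$ and $B\sim\omega^2/\pi$. This gives the asymptotics, and continuity gives the two-sided bounds.
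\end{proof}
With (F4) and Jensen's inequality, we obtain for $r\ge4$
\begin{equation}\label{eq:mom}
\Gamma\asymp\sqrt{d/r},\qquad \E\gamma(\phi)^{-2}\le Cd/r .
\end{equation}
So $\sqrt{r/d}/\gamma(\phi)$ is uniformly integrable. As $r\to\infty$, $(d/r)\cos^2\phi\to1$ in probability. The limits of $\Gamma$ stated in Section~\ref{sec:stat}, including \eqref{eq:sqrt}, follow.

\section{Proofs of the Lower Bounds for General Retrievers}
Fix the query. For $\xi\sim\N(0,I_d)$ write $h=\ip\xi{\hat x}$, and put $h_i=\ip{x_i}{\hat x}$. For a prompt $S$, let $\beta=\sum_iw_ih_i$. By \eqref{eq:loss},
\begin{equation}\label{eq:Llow}
L\ge\tau(\|x\|-\beta)^2+2\sigma^2\ip ax .
\end{equation}
For $a'\in\V$, define
\[
f_{a'}(\xi)=\big(2h\ip{a'}\xi-\ip{a'}\xi^2\big)_+\le h^2,\qquad F(a')=\E f_{a'}(\xi)\le1 .
\]
Finally, let
\[
Z=\sup_{a',I}\Big|\sum_{i=1}^nh_i^2\,\one\{\ip{a'}{x_i}/h_i\in I\}-n\E\big[h^2\,\one\{\ip{a'}\xi/h\in I\}\big]\Big|,
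\]
where $a'$ ranges over $\V$ and $I$ over closed intervals. The next lemma controls all prompts at once.

\begin{lemma}\label{lem:key}
We have $\E[Z\mid x]\le C\sqrt{nr}$. For every prompt $S$ and every $\kappa>0$,
\begin{equation}\label{eq:key}
2\kappa\beta-\kappa^2\|w\|^2\le nF(\kappa a)+Z .
\end{equation}
\end{lemma}
\begin{proof}
Each indicator in $Z$ tests whether the point $P\xi/h\in\V$ lies in an intersection of two half-spaces. Such sets have VC dimension $O(r)$, so (F1) bounds $\E Z$. The left side of \eqref{eq:key} equals $\sum_{i\in S}(2h_i\ip{\kappa a}{x_i}-\ip{\kappa a}{x_i}^2)$, which is at most $\sum_{i\le n}f_{\kappa a}(x_i)$. Moreover,
\[
f_{a'}(\xi)=\int_0^1h^2\,\one\big\{|\ip{a'}\xi/h-1|\le\sqrt{1-y}\big\}\,dy .
\]
Hence $\sum_if_{a'}(x_i)\le nF(a')+Z$ simultaneously for all $a'\in\V$.
\end{proof}
To evaluate $F$, let $\hat a\in\V$ be a unit vector at angle $\phi'$ to $x$, and put $t=\ip\xi{\hat a}$. Then $h=t\cos\phi'+g\sin\phi'$ for a standard normal $g$ independent of $t$. For $\alpha>0$,
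\begin{equation}\label{eq:f}
f_{\alpha\hat a}(\xi)=\alpha\Big(t\big(2g\sin\phi'-(\alpha-2\cos\phi')t\big)\Big)_+ .
\end{equation}

\subsection{Lower Bound in Theorem~\ref{thm:curve}}
\textbf{Step 1: Bounding $F$ at large norms.}
For $\alpha>2$, write $(2\sin\phi',\alpha-2\cos\phi')=\ell(\sin\omega,\cos\omega)$ with $\omega\in[0,\pi/2)$. Then $|\ell-\alpha|\le2$ and $\sin\omega\le2/(\alpha-2)$. By \eqref{eq:f} and \eqref{eq:AB},
\[
F(\alpha\hat a)=\alpha\ell\,\frac{\sin\omega-\omega\cos\omega}{\pi}\le\frac{\alpha\ell\omega^3}{3\pi}\le(1+o(1))\frac{8}{3\pi\alpha}
\]
as $\alpha\to\infty$, uniformly in $\hat a$.

\medskip\noindent\textbf{Step 2: Bounding $\beta$.}
By \eqref{eq:normal}, $\|w\|^2\le\|a\|\|u\|-\nu\|a\|^2$. Taking $\kappa=\alpha/\|a\|$ in \eqref{eq:key} gives
\begin{equation}\label{eq:beta}
\frac{\alpha}{\|a\|}\big(2\beta-\alpha\|u\|\big)\le(1+o(1))\frac{8n}{3\pi\alpha}+Z-\nu\alpha^2 .
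\end{equation}
Fix $\eta>0$ and choose $\alpha^3=(1+\eta)\,8n/(3\pi\nu)$. Then $\alpha\asymp\sqrt{d/r}\to\infty$, with constants now depending on $\lambda$ and $\eta$, and $\nu\alpha^2=(1+\eta)\,8n/(3\pi\alpha)$. Also $(\alpha/n)\E Z=O(\sqrt{d/n})\to0$. So the right side of \eqref{eq:beta} is negative with probability tending to one. On that event, every prompt has $\beta\le\alpha\|u\|/2$.

\medskip\noindent\textbf{Step 3: Passing to the limit.}
In probability, $\|x\|/\sqrt d\to1$ and $\alpha\|u\|/(2\sqrt d)\to((1+\eta)\lambda)^{1/3}$. By \eqref{eq:Llow},
\[
\liminf\frac{E^*(n)}{d\tau}\ge\big(1-((1+\eta)\lambda)^{1/3}\big)_+^2 .
\]
Let $\eta\to0$, and note that $d-r\sim d$. \qed

\subsection{Lower Bounds in Theorem~\ref{thm:eff}}
Put $Q=\ip ax$, which is positive and at least $\|w\|^2$. The angle $\phi'$ between $a$ and $x$ lies in $[\phi,\pi/2)$, because $a\in\V$.

\medskip\noindent\textbf{Step 1: Small bias forces large variance.}
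We claim that for some $\eta=\eta(\varepsilon)>0$, every prompt with $\beta\ge(1-\eta)\|x\|$ satisfies
\begin{equation}\label{eq:claim}
\|x\|^2/Q\le(1+\varepsilon)\,n\gamma(\phi')+C_\varepsilon Z .
\end{equation}
For $b>0$, take $\kappa=b\|x\|/Q$ in \eqref{eq:key}. Then $\kappa a=\alpha\hat a$ with $\alpha=b/\cos\phi'$, and
\begin{equation}\label{eq:b}
b(2-2\eta-b)\,\|x\|^2/Q\le nF(\alpha\hat a)+Z .
\end{equation}
If $\gamma(\phi')\ge(1+\varepsilon)^{-1/2}$, choose $b=1$ and use $F\le1$. This gives \eqref{eq:claim} for small $\eta$.

Otherwise $\phi'\ge\phi_0$ for some $\phi_0=\phi_0(\varepsilon)>0$. Let $\omega=\omega(\phi')$ and choose $\alpha=2(\cos\phi'+\sin\phi'\cot\omega)$. Since $B=A\tan\phi'$ and $A+B\cot\omega=\omega/\pi$, this corresponds to
\[
b=\frac{2\omega}{\pi\gamma(\phi')}>0 .
\]
By \eqref{eq:f}, $f_{\alpha\hat a}$ is positive exactly on $W_\omega$. Therefore
\[
F(\alpha\hat a)=2\alpha(A\cos\phi'+B\sin\phi')-\alpha^2A=\gamma(\phi')\,b(2-b).
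\]
This quantity is positive, so $b<2$. By Lemma~\ref{lem:wedge}, $b$ is continuous in $\phi'$ and tends to $4/3$ as $\phi'\to\pi/2$. Hence $b$ stays in a compact subset of $(0,2)$ for $\phi'\ge\phi_0$. Dividing \eqref{eq:b} by $b(2-2\eta-b)$ proves \eqref{eq:claim} for small $\eta$.

\medskip\noindent\textbf{Step 2: Proof of part 1.}
We have $\gamma(\phi')\le\gamma(\phi)$. If $\beta<(1-\eta)\|x\|$, then $L\ge\tau\eta^2\|x\|^2$. Otherwise \eqref{eq:claim} applies. In both cases, \eqref{eq:Llow} gives
\[
L\ge\frac{2\sigma^2\|x\|^2}{(1+\varepsilon)n\gamma(\phi)+C_\varepsilon Z+2\sigma^2/(\tau\eta^2)} .
\]
Apply Jensen's inequality to $Z$ given $x$, and then use the independence of $\|x\|$ and $\phi$.

\medskip\noindent\textbf{Step 3: The lower bound in part 2.}
Let $y=C_\varepsilon(\sqrt{nr}+\sigma^2/\tau)/n$. For $n\ge C_*n_c$ and $C_*\ge1$, Assumption~\ref{ass} gives $y\le C_\varepsilon C_*^{-1/2}\sqrt{r/d}$. By \eqref{eq:mom},
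\[
\E\frac1{\gamma(\phi)+y}\ge\Gamma-y\,\E\gamma(\phi)^{-2}\ge(1-C_\varepsilon C_*^{-1/2})\,\Gamma .
\]
Use part 1 with $\varepsilon/2$ and take $C_*$ large. \qed

\subsection{Proof of Proposition~\ref{prop:repeat}}
If example $i$ appears $N_i\ge0$ times, put $G=\sum_iN_iPx_ix_i^\top P$, $a=(G+\nu I)^{-1}u$ and $w_i=N_i\ip a{x_i}$. The proof of Lemma~\ref{lem:loss} gives $PX^\top w=u-\nu a$ and $L\ge\tau(\|x\|-\beta)^2+\sigma^2\|w\|^2$. Let $t_i=\ip{x_i}{\hat a}$. Since $w_it_i\ge0$,
\[
\sum_i|w_i||t_i|=\ip{\hat a}{u-\nu a}\le\|x\|\cos\phi .
\]
Let $I=\{i:|t_i|\le4|h_i|\cos\phi\}$. The indices outside $I$ contribute at most $\|x\|/4$ to $\beta$. If $\beta\ge\|x\|/2$, Cauchy--Schwarz then gives
\[
\|x\|^2/16\le\|w\|^2\sum_{i\in I}h_i^2\le\|w\|^2\,(Cn\cos\phi+Z).
\]
Here we used $\E[h^2\one\{|t|\le4|h|\cos\phi\}]\le C\cos\phi$ for each fixed unit vector in $\V$. This is trivial if $\cos\phi\ge1/2$. Otherwise $t$ has conditional variance at least $3/4$ given $h$, so its conditional density is bounded.

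If $\beta<\|x\|/2$, then $L\ge\tau\|x\|^2/4$. In both cases $L\ge c\sigma^2\|x\|^2/(n\cos\phi+Z+\sigma^2/\tau)$. Jensen's inequality, Lemma~\ref{lem:key} and (F4) finish the proof. \qed

\section{Proofs of the Upper Bounds for General Retrievers}
\subsection{Prompts Drawn from a Wedge}
Fix the query, an angle $\omega$, an integer $k$, and a slope $s>0$ with $s\omega\le C$. Extend the pool to an infinite i.i.d.\ sequence. Relabel as $x_1,\dots,x_k$ the first $k$ examples whose scores $(t_j,g_j)=(\ip{x_j}{\hat u},\ip{x_j}{\hat z})$ lie in $W_\omega$. They are i.i.d., of the form $t_j\hat u+g_j\hat z+\xi_j$, with $\xi_j$ an independent standard Gaussian vector in $\{u,z\}^\perp$. Our retrievers return the empty prompt if these $k$ examples are not all in the actual pool.

Let $T$ multiply the $\hat u$-coordinate by $1/\omega$ and fix $u^\perp$. Since $|t_j|/\omega\le\rho_j$ and $|g_j|\le\rho_j$, the vectors $Tx_j$ have bounded sub-Gaussian norm. On $\V$, their second-moment matrix is diagonal with entries $\pi A(\omega)/\omega^3\asymp1$ and $1,\dots,1$.

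Call $S\subseteq\{1,\dots,k\}$ \emph{regular} if $\sum_{j\in S}Tx_jx_j^\top T\preceq C_0kI$ and the compression of this matrix to $\V$ is at least $c_0kI$. Here $c_0$ and $C_0$ are suitably small and large absolute constants. Write $A_S=\sum_{j\in S}t_j^2$.

Mark each index independently with probability $\varepsilon\le1/10$. Apply (F2) to the vectors $Tx_j$, and again to these vectors with the marked ones set to zero. If $k\ge C_\varepsilon d$, then with probability at least $1-4e^{-c_\varepsilon k}$,
\begin{equation}\label{eq:good}
\text{every $S$ containing all unmarked indices is regular, and }A_S\ge(1-2\varepsilon)\frac{k\pi A(\omega)}{\omega}.
\end{equation}
We measure the imbalance of a prompt by
\[
b_j=\frac{t_j}{\omega}\big(\xi_j+(g_j-st_j)\hat z\big),\qquad
D=\sum_{j\in S}b_j-\frac{s\nu}{\omega}\hat z,\qquad J=\frac{\|D\|}{k}.
\]
These vectors lie in $u^\perp$. Since $|g_j-st_j|\le C\rho_j$, every unit vector $e$ satisfies
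\begin{equation}\label{eq:bmom}
\E\ip e{b_j}^4\le C,\qquad \E\|b_j\|^8\le Cd^4 .
\end{equation}

\begin{lemma}[Weights of a Regular Prompt]\label{lem:pert}
If $S$ is regular, then $A_S\ge c_0k\omega^2$, and
\[
\big\|(I-P)X^\top w-s\|u\|\hat z\big\|\le\frac{C\|u\|J}{\omega},\qquad
\|w\|\le\frac{\|u\|(1+CJ)}{\sqrt{A_S}},\qquad
\|a\|\le\frac{C\|u\|(1+J)}{k\omega^2}.
\]
\end{lemma}
\begin{proof}
Regularity gives $G\succeq c_0kT^{-2}$ on $\V$, and hence the bound on $A_S$. By the definition of $D$,
\begin{equation}\label{eq:D}
\sum_{j\in S}t_jx_j+\nu\hat u=(A_S+\nu)(\hat u+s\hat z)+\omega D .
\end{equation}
Put $q=\|u\|/(A_S+\nu)$, $a^0=q\hat u$, and $w_j^0=qt_j\one\{j\in S\}$. Projecting \eqref{eq:D} on $\V$ and on $\V^\perp$ gives
\[
(G+\nu I)a^0=u+q\omega PD,\qquad (I-P)X^\top w^0=s\|u\|\hat z+q\omega(I-P)D .
\]
Thus $\Delta=a-a^0$ equals $-q\omega(G+\nu I)^{-1}PD$. Since $T$ fixes $PD$,
\[
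\|w-w^0\|^2=\Delta^\top G\Delta\le q^2\omega^2(PD)^\top(G+\nu I)^{-1}PD\le Cq^2\omega^2kJ^2 .
\]
The columns of $(I-P)X^\top$ indexed by $S$ form a matrix of norm at most $\sqrt{C_0k}$. So the first quantity in the lemma is at most $Cq\omega kJ$. Next, $\|w^0\|=q\sqrt{A_S}$ gives $\|w\|\le q\sqrt{A_S}(1+CJ)$. Finally, $G\succeq ck\omega^2I$ on $\V$ gives $\|\Delta\|\le CqJ$. All three claims now follow from $q\le\|u\|/A_S$.
\end{proof}

\subsection{Upper Bound in Theorem~\ref{thm:curve}}
Since $E^*$ is nonincreasing, we may assume $\lambda\le1$. Constants here may depend on $\lambda$. Choose
\[
\omega=\Big(\frac{3\pi\nu}{n}\Big)^{1/3},\qquad
k=\Big\lfloor\big(1-(n\omega)^{-1/3}\big)\frac{n\omega}{\pi}\Big\rfloor,\qquad
s=\frac{(k\pi/\omega)B(\omega)}{(k\pi/\omega)A(\omega)+\nu}.
\]
Then $\omega\sim\lambda^{-1/3}\sqrt{r/d}\to0$, $k\omega^2\sim3\nu\asymp d$, and $k/d\to\infty$. Also $nA(\omega)\sim2\nu$ and $nB(\omega)\sim3\nu/\omega$, so $s\sim1/\omega$.

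Use $S=\{1,\dots,k\}$ if it is available and regular, and the empty prompt otherwise. By Chebyshev's inequality for the number of examples in the wedge, and by \eqref{eq:good}, the empty prompt is used with probability $o(1)$, uniformly in $x$. It contributes $o(d\tau)$ to the error.

The slope $s$ was chosen so that $\E[D\mid x]=0$. By independence and \eqref{eq:bmom}, $\E[J^2\mid x]\le Cd/k\to0$. Lemma~\ref{lem:pert} shows that the last two terms of \eqref{eq:Lbar} contribute $O(\sigma^2r/d+\zeta r)=o(d\tau)$. For the first term, it gives
\[
\|z-(I-P)X^\top w\|\le\big|\|z\|-s\|u\|\big|+C\|u\|J/\omega .
\]
After division by $\sqrt d$, the two terms on the right converge in $L^2$ to $1-\lambda^{1/3}$ and $0$. Hence $\limsup E^*(n)/(d\tau)\le(1-\lambda^{1/3})^2$. \qed

\subsection{Upper Bound in Theorem~\ref{thm:eff}}
Rescale the labels so that $\sigma=1$, and let $\varepsilon\le1/10$. We prove the bound with $1+C\varepsilon$ in place of $1+\varepsilon$, which suffices.

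\medskip\noindent\textbf{Step 1: The retriever.}
Take $\omega=\omega(\phi)$, $s=\tan\phi$ and $k=\lfloor(1-\varepsilon)n\omega/\pi\rfloor$. Lemma~\ref{lem:wedge} gives $s\omega\le C$. Let $\Lambda=\Lambda(\varepsilon,K)$ be a large constant. If $n\omega^3<\Lambda d$, return the empty prompt.

Otherwise, start from $D_0=0$ and scan $j=1,\dots,k$. Discard example $j$ if it is marked and $\ip{D_{j-1}}{b_j}>0$, and put it in $S$ otherwise. Then set
\[
D_j=D_{j-1}+\one\{j\in S\}\,b_j-\frac{s\nu}{k\omega}\hat z ,
\]
so that $D_k=D$. Return $S$ if the $k$ examples were available, $S$ is regular, and $A_S\ge(1-4\varepsilon)nA(\omega)$. Otherwise return the empty prompt. By the Chernoff bound and \eqref{eq:good}, this last case has probability at most $5e^{-c_\varepsilon k}$.

\medskip\noindent\textbf{Step 2: The imbalance does not grow with $k$.}
Fix a query with $n\omega^3\ge\Lambda d$. We show that
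\begin{equation}\label{eq:J}
\E J^2\le C_\varepsilon d^2/k^2 .
\end{equation}
Because $s=B/A$, the vectors $b_j$ are centered. Their covariance on $u^\perp$ is at least $cI$. Indeed, it equals $\E[t_j^2/\omega^2]I$ on $\{u,z\}^\perp$, and there are no cross terms with $\hat z$. In direction $\hat z$, restrict to $\psi\in[c'\omega/2,c'\omega]$ for a small absolute constant $c'$. This event has probability $c'/2$, and on it $\sin\psi\ge c'\omega/4$ and $\cos\psi-s\sin\psi\ge1/2$.

By \eqref{eq:bmom} and H\"older's inequality, there is thus an absolute constant $c_1>0$ with
\[
\E\ip e{b_j}_+=\tfrac12\E|\ip e{b_j}|\ge c_1\qquad\text{for all unit }e\in u^\perp .
\]
The deterministic step has length $s\nu/(k\omega)\le Cd/(n\omega^3)$, which is at most $c_1\varepsilon/8$ for large $\Lambda$.

Let $V(D)=(\|D\|^2+\ell^2)^{1/2}$ with $\ell=C_1d/\varepsilon$. This function is $1$-Lipschitz, has gradient $D/V(D)$, and has Hessian between $0$ and $I/\ell$. Therefore
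\[
\bigg|V(D_j)-V(D_{j-1})-\one\{j\in S\}\frac{\ip{D_{j-1}}{b_j}}{V(D_{j-1})}\bigg|\le\frac{\|b_j\|^2}{2\ell}+\frac{c_1\varepsilon}{8}.
\]
By \eqref{eq:bmom}, the increments of $V(D_j)$ have conditional fourth moment at most $C$. Given the past, the discarding rule gives
\[
\E\big[\one\{j\in S\}\ip{D_{j-1}}{b_j}\big]=-\varepsilon\,\E\ip{D_{j-1}}{b_j}_+\le-c_1\varepsilon\|D_{j-1}\| .
\]
If $V(D_{j-1})>2\ell$, then $\|D_{j-1}\|\ge V(D_{j-1})/2$. For large $C_1$, the conditional mean increment is then at most $-c_1\varepsilon/4$. Apply (F3) to $Y_j=V(D_j)-2\ell$. It gives $\E\|D_k\|^2\le8\ell^2+C_\varepsilon$, which proves \eqref{eq:J}.

\medskip\noindent\textbf{Step 3: The error at a fixed query.}
Still assuming $n\omega^3\ge\Lambda d$, we have
\[
\|u\|\asymp\omega\|x\|,\qquad k\asymp n\omega\asymp n\gamma(\phi),\qquad k\ge d,\qquad \tau\asymp1/d,\qquad \zeta\nu^2\asymp d .
\]
When $S$ is returned, \eqref{eq:Lbar} and Lemma~\ref{lem:pert} give
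\[
\frac{\bar L}{\|x\|^2}\le\frac{CJ^2}{d}+\frac{2(1+CJ)^2}{(1-4\varepsilon)n\gamma(\phi)}+\frac{Cd(1+J)^2}{k^2\omega^2}.
\]
The empty prompt adds at most $5\zeta e^{-c_\varepsilon k}\le C_\varepsilon/k^2$ to the expectation of this ratio. By \eqref{eq:J},
\[
\frac{\E[\bar L\mid x]}{\|x\|^2}\le\frac{2}{(1-4\varepsilon)n\gamma(\phi)}+\frac{C_\varepsilon}{n\omega}\cdot\frac{d}{n\omega^3}
\le\frac{2}{(1-4\varepsilon)n\gamma(\phi)}+\frac{C_\varepsilon(d/n)^{1/3}}{n\omega^2}.
\]
The last step uses $y\le y^{1/3}$ for $y=d/(n\omega^3)\le1$.

\medskip\noindent\textbf{Step 4: Averaging over queries.}
Write $\lambda=n/n_c$, so that $d/n\asymp(r/d)^{3/2}/\lambda$ and $d\Gamma/n\asymp r/(d\lambda)$. By \eqref{eq:mom}, the queries covered by Step 3 contribute at most
\[
\frac{2d\Gamma}{n}\Big(\frac1{1-4\varepsilon}+C_\varepsilon\lambda^{-1/3}\Big).
\]
The other queries have $\cos\phi\le C_\varepsilon\lambda^{-1/3}\sqrt{r/d}$. By (F4) and $\zeta d\le C$, they contribute at most $C(C_2/\lambda)^{r/3}$ for some $C_2=C_2(\varepsilon,K)$. If $\lambda\ge C_*(d/r)^{3/(r-3)}$ and $C_*\ge C_2$, then
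\[
\Big(\frac{C_2}{\lambda}\Big)^{r/3}=\frac{C_2}{\lambda}\Big(\frac{C_2}{\lambda}\Big)^{(r-3)/3}\le C_2\Big(\frac{C_2}{C_*}\Big)^{1/3}\frac{r}{d\lambda}.
\]
For large $C_*$, the total error is therefore at most $(1+C\varepsilon)\,2d\Gamma/n$. \qed

\section{Proof of Theorem~\ref{thm:blind}}
\subsection{Lower Bound}
We may assume $d\ge192\,r\log(2n)$, since otherwise the bound is vacuous. Put $\ell=2r+1\le d/16$.

\medskip\noindent\textbf{Step 1: Small sets of examples are well conditioned.}
Let $\mathcal R$ be the event that every nonempty set of at most $\ell$ pool covariates, taken as columns, has least singular value at least $\sqrt d/2$. It suffices to check sets of size $\min\{\ell,n\}$. By (F5), $\Pr(\mathcal R^c)\le2n^\ell e^{-d/32}\le2e^{-d/64}$.

\medskip\noindent\textbf{Step 2: Averaging over the subspace.}
Condition on $x$, $X$ and $S$, which are independent of $\V$, and assume $\mathcal R$. Realize $\V$ as the column span of a $d\times r$ standard Gaussian matrix $U$. With $M=\sum_{i\in S}x_ix_i^\top$, we have $a=\Psi x$ and $X^\top w=M\Psi x$, where
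\[
\Psi=U\big(U^\top(M+\nu I)U\big)^{-1}U^\top\preceq(M+\nu I)^{-1}.
\]
The inequality holds because $(M+\nu I)^{1/2}\Psi(M+\nu I)^{1/2}$ is an orthogonal projection.

Let $\bar\Psi=\E_U\Psi$. Changing the sign of one coordinate in an eigenbasis of $M$ preserves both $M$ and the law of $U$. Hence $\bar\Psi$ is diagonal in that basis. We claim that
\begin{equation}\label{eq:blind}
x^\top M\bar\Psi x\le\frac{4\ell}{d}\max_{i\le n}\ip{x_i}x^2 .
\end{equation}
If $|S|\le\ell$, the nonzero eigenvalues of $M$ are at least $d/4$. Then $M\bar\Psi\preceq M(M+\nu I)^{-1}\preceq(4/d)M$, and \eqref{eq:blind} follows.

Suppose $k=|S|>\ell$. Let $I$ be a uniform $\ell$-subset of $S$, and let $\Pi_I$ project onto the span of its covariates. Then $M\succeq\frac{kd}{4\ell}\E_I\Pi_I$. Matrix inversion is decreasing and convex on positive definite matrices, so
\[
\Psi\preceq\frac{4\ell}{kd}\,\E_I\big[U(U^\top\Pi_IU)^{-1}U^\top\big].
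\]
For fixed $I$, the matrices $\Pi_IU$ and $(I_d-\Pi_I)U$ are independent. By symmetry and (F5),
\[
\E_U\big[U(U^\top\Pi_IU)^{-1}U^\top\big]=\frac r\ell\,\Pi_I+\frac{r}{\ell-r-1}(I_d-\Pi_I)\preceq I_d .
\]
Thus $\bar\Psi\preceq\frac{4\ell}{kd}I_d$. Since $\bar\Psi$ commutes with $M$, we get $M\bar\Psi\preceq\frac{4\ell}{kd}M$, which again gives \eqref{eq:blind}.

\medskip\noindent\textbf{Step 3: Bounding the error.}
By \eqref{eq:loss}, $L\ge\tau\|x-M\Psi x\|^2\ge\tau\one_{\mathcal R}(\|x\|^2-2x^\top M\Psi x)$. The event $\mathcal R$ is independent of $x$, and $\E\max_i\ip{x_i}x^2\le Cd\log(2n)$. Hence
\[
\E L\ge\tau\big(d-2de^{-d/64}-Cr\log(2n)\big)\ge\tau\big(d-C'r\log(2n)\big).
\]
For a rotation-invariant rule, $\E\|x-M\Psi x\|^2$ is the same for every $\V$, so the bound holds for each $\V$. \qed

\subsection{Upper Bound}
Let $\Lambda=\Lambda(\varepsilon,K)$ be a large integer, and put $h_0^2=1+\Lambda d/r$, $k=(\Lambda d)^8$ and $\eta=1/(\Lambda^2d)$. Let $S$ consist of the first $k$ examples with $|\ip{x_i}{\hat x}|\ge h_0$. Their second-moment matrix is $\Sigma=I+\kappa\hat x\hat x^\top$. The Mills ratio bound gives $\Lambda d/r\le\kappa\le\Lambda d/r+2$.

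Return the empty prompt if there are fewer than $k$ such examples, or if $M=\sum_{i\in S}x_ix_i^\top$ has $\|M/k-\Sigma\|>\eta$. This rule is model-blind. For a sufficiently large $C(\varepsilon,K)$, the hypothesis on $n$ makes the expected number of qualifying examples at least $2k$. Qualifying examples also satisfy $\E\|x_i\|^4\le C(\Lambda d)^2$. By Chebyshev's inequality, applied to their number and to the Frobenius norm of $M/k-\Sigma$, the empty prompt has probability at most $C/\Lambda$.

When $S$ is returned, $(M+\nu I)/k$ is within $2\eta$ of $\Sigma\succeq I$, since $\nu/k\le\eta$. Inverting the compressions to $\V$ gives
\[
\Big\|ka-\frac{u}{1+\kappa\cos^2\phi}\Big\|\le4\eta\|u\| .
\]
Hence $X^\top w=Ma$ is within $C\eta(1+\kappa)\|u\|\le C\|u\|/\Lambda$ of
\[
\frac{\Sigma u}{1+\kappa\cos^2\phi}=x-\frac{z}{1+\kappa\cos^2\phi}.
\]
Also $\|w\|^2\le\ip ax\le2\|u\|^2/k$ and $\nu\|a\|\le2\eta\|u\|$. By (F4),
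\[
\E(1+\kappa\cos^2\phi)^{-2}\le\kappa^{-1}\E\cos^{-2}\phi\le2/\Lambda .
\]
Substituting in \eqref{eq:Lbar} gives error at most $Cd\tau/\Lambda\le\varepsilon d\tau$. \qed

\section{Proof of Corollary~\ref{cor:game}}
A user can choose the empty prompt, so every optimal choice has $R_jnH\le E^*(0)$. As $H\ge\delta p$, optimal demands lie in a compact interval. Their convex hull is nonempty and upper hemicontinuous in $R$, so an equilibrium exists by Kakutani's theorem, as in \cite{ZYB}.

In any equilibrium, $R^*H\le E^*(0)$. Therefore $H\le\delta(p+E^*(0)^2/H^2)$, and $H\to0$ as $\delta\to0$.

Both error functions are positive and nonincreasing. By \eqref{eq:sft} and Theorem~\ref{thm:eff}, $E_j(n)\sim c_j/n$, with $c_\sft=2\sigma^2d$ and $c_\icl=2\sigma^2d\,\Gamma$. As $H\to0$, every minimizer of $E_j(n)+R_jnH$ therefore tends to infinity. The minimum is asymptotic to $2\sqrt{c_jR_jH}$, and the resource use at a minimizer is asymptotic to $\sqrt{c_jR_j/H}$.

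For small $H$, users thus strictly prefer the method with the smaller value of $c_jR_j$ when these differ. This proves parts 1 and 2. In all cases $R^*\sim(\min_jc_jR_j/H)^{1/2}\to\infty$, so $H\sim\delta(R^*)^2$, which gives the formula for $R^*$.

If prompts cannot depend on the query, the same argument gives $H\to0$. The cost of ICL is then at least $(d-r)\tau$, while the cost of SFT tends to zero. \qed

\end{document}
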